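# ADDITIVE MODELS WITH AN UNKNOWN MEASUREMENT ERROR DISTRIBUTION: IDENTIFICATION AND MINIMAX RATES FROM ONE EDGE OF THE COVARIATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deconvolution estimators of additive models need the measurement error distribution, or auxiliary data from which to estimate it. This paper shows that additivity can supply that information. We observe one classically mismeasured covariate and at least one correctly measured covariate. The latent covariate is bounded below. Its regression component and the conditional mean of another covariate must leave their boundary values with nonzero slope and not return to them. If the latent density behaves like a power at the boundary, a smooth model is identified up to translation, whatever the error distribution. If the density jumps there, then under Hölder smoothness $s>2$ and moment conditions, one estimator recovers all components uniformly, the mismeasured one on a compact interval and up to translation. It uses neither $s$ nor the error distribution. Its rate is $(\log n/n)^{s/(2s+2\beta+1)}$ for ordinary smooth errors of order $\beta>1/2$, $(\log n)^{-3s/4}$ for normal errors, and $(\log n)^{-s/2}$ for arbitrary errors with a finite mean. Each rate is minimax over its class, even if the error distribution is revealed. For a lognormal latent covariate, which has no jump, unknown errors rule out every polynomial minimax rate.

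## 1. Introduction

Additive regression lets several covariates act nonlinearly while keeping one-dimensional rates of convergence (Stone, 1985; Horowitz and Mammen, 2004). When a covariate is measured with error, the standard estimators work by deconvolution and therefore need the distribution of the error. Applied researchers seldom have it. A typical data set holds one noisy measurement, some correctly measured controls, and no variable that can be excluded from the outcome equation.

This paper asks what can be learned from such data. The model is

$$Y=\mu+g(X^*)+m_1(Z_1)+\cdots+m_D(Z_D)+U,\qquad X=X^*+\epsilon,\tag{1.1}$$

where $E[U|X^*,Z]=0$, the error $\epsilon$ is independent of $(Y,X^*,Z)$, and only $(Y,X,Z)$ is observed. Han and Park (2018) and Dong, Otsu and Taylor (2022) estimate additive models when the error distribution $F_\epsilon$ is known. The latter authors regard this requirement as a major limitation. They relax it using a second measurement with symmetric errors, and in their application they try two guesses for the error variance. They leave optimal rates and adaptation open.

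We show that neither $F_\epsilon$ nor a second measurement is needed when $X^*$ has an *edge*: a finite lower end point near which its density behaves like a power. The support may be unbounded above. Apart from regularity, we require that $g(x)$ and $r(x)=E[Z_1|X^*=x]$ leave their boundary values with nonzero slope and do not return to them. There are three main results.

First, the model is identified up to a translation of $X^*$, with no condition on $F_\epsilon$. One binary covariate is enough, and it may enter the outcome equation.

Second, suppose that the density jumps at the edge, as it does for exponential, Pareto and truncated normal variables, and that $Z$ is continuously distributed. For Hölder smoothness $s>2$, a single estimator attains the following uniform rates, with $g$ recovered on a compact interval up to translation.

| Error distribution, unknown to the estimator | Rate |
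|---|---|
| Ordinary smooth of order $\beta>1/2$ | $(\log n/n)^{s/(2s+2\beta+1)}$ |
| Supersmooth of order $\gamma>1$ | $(\log n)^{-s(\gamma+1)/(2\gamma)}$ |
| Arbitrary, with a finite mean | $(\log n)^{-s/2}$ |

Third, matching lower bounds hold for estimators that are told $F_\epsilon$. They cover gamma and Laplace errors in the first line, normal errors in the second, and errors with a compactly supported characteristic function in the third. The first rate is the usual sup-norm deconvolution rate (Lounici and Nickl, 2011). For normal errors the exponent is $3s/4$, against $s/2$ for a covariate on the whole line (Fan and Truong, 1993). This exponent appears to be new even for known errors.

The mechanism is as follows. Any rival latent covariate differs from $X^*$ by convolution with a signed measure. If the rival model is also additive, then $g(X^*)$ and $r(X^*)$ have zero covariance given the rival covariate. At an edge this restriction becomes a Volterra equation whose only solution is a point mass. The equation is also stable, which yields the rates. The edge alone does not suffice: without a dependent covariate, or without additivity, the regression is not identified (Remark 1).

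The closest earlier work is Ben-Moshe, D'Haultfœuille and Lewbel (2017), who introduced the idea that additivity can replace an exclusion restriction. Their conditions on $\epsilon$ are weaker than independence, but they require $X^*$ to be a function of $Z$ plus a disturbance independent of $Z$, and their distribution theory concerns a polynomial model. We need no such first-stage model, and we obtain optimal nonparametric rates. Schennach and Hu (2013) prove identification without side information when $U$ is independent of $X^*$, which excludes heteroskedasticity and binary outcomes. Gassiat, Le Corff and Lehéricy (2022) identify an unknown noise distribution from dependence between the coordinates of a signal with tails lighter than normal, and obtain logarithmic rates. Capitao-Miniconi, Gassiat and Lehéricy (2025) carry that method to repeated measurements and ask whether it can adapt to ordinary smooth noise. These sets of assumptions and ours are not nested.

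Several of our tools are borrowed. Eliminating an unknown common factor by cross-convolution comes from signal processing (Xu, Liu, Tong and Kailath, 1995). Analytic continuation was used in deconvolution by Meister (2007). Choosing the most regular model that passes a multiscale test follows Davies and Kovac (2001).

Section 2 proves identification and defines the estimator. Section 3 gives the upper and lower bounds, and Section 4 concludes. The appendices contain the proofs.

**Notation.** We write $u^{\rm ft}(t)=\int u(x)e^{{\rm i}tx}dx$ and $\phi(t)=E[e^{{\rm i}t\epsilon}]$. Convolution is denoted by $*$, and functions on $[0,\infty)$ are extended by zero. Let $l$ be the largest integer below $s$. The Hölder norm $\|u\|_s$ on an interval is the maximum of $\sup|u^{(j)}|$ for $j\le l$ and of $\sup_{0<|x-y|\le1}|u^{(l)}(x)-u^{(l)}(y)|/|x-y|^{s-l}$. It is nondecreasing in $s$, and the interval is $[0,1]$ unless stated otherwise. The subscripts $1,2,\infty$ denote Lebesgue norms.

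## 2. Setup and estimator

A constant can be moved from $X^*$ to $\epsilon$ without changing the data. We therefore measure $X^*$ from its lower end point and let $\epsilon$ absorb that unknown number. Write $m(z)=\mu+\sum_dm_d(z_d)$.

**Assumption 1.** *Model (1.1) holds, $\epsilon$ is independent of $(Y,X^*,Z)$, $E|Y|<\infty$, $E[U|X^*,Z]=0$, and $m$ is bounded. The normalizations are $X^*\ge0$ and $g(0)=0$.*

**Assumption 2.** *Let $b\in(0,\infty]$.*

**(1):** *Given $Z=z$, $X^*$ has a density, which equals $x^{a-1}\ell(x,z)$ on $(0,b)$ for some $a>0$. On $[0,b)$, $\ell$ is positive, $g$ and $\ell(\cdot,z)$ are infinitely differentiable, and $\ell$ and each of its $x$-derivatives are locally bounded uniformly in $z$.*

**(2):** *For some bounded function $w$, the function $r(x)=E[w(Z)|X^*=x]$ satisfies $g'(0)r'(0)\ne0$. Also, $g(x)\ne g(0)$ and $r(x)\ne r(0)$ for $0<x<b$.*

Part (1) covers gamma and beta densities, with $a$ unknown. Part (2) is a relevance condition. It holds if $g$ and $r$ are strictly monotone with nonzero slope at the edge.

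**Theorem 1.** *Suppose two structures satisfy Assumptions 1 and 2 (1) with the same $b$, one of them satisfies Assumption 2 (2), and they generate the same distribution of $(Y,X,Z)$. Then they have the same $m(Z)$ almost surely, the same $g$ on $[0,b)$, and the same distribution of $(X^*,Z)$ given $X^*<b$. If $b=\infty$, they also have the same $F_\epsilon$.*

Here $Z$ may have any distribution, and only additivity between $X^*$ and $Z$ is used. The error may be discrete or asymmetric, and $\phi$ may vanish on intervals.

**Remark 1.** [Additivity and dependence are both needed] Let $X^*$ be standard exponential and independent of $Z$, let $g(x)=x$, and let $\epsilon$ be standard Laplace. Since
$$\frac1{1-{\rm i}t}=\frac1{1-{\rm i}t/2}\Big(\frac12+\frac12\cdot\frac1{1-{\rm i}t}\Big),$$
$\epsilon$ has an independent summand $\xi$ that is zero or standard exponential with equal probability. The rival covariate $X^*+\xi$ has density $(1+x)e^{-x}/2$ and regression component $x(2+x)/(2+2x)$. It generates the same data with a nonlinear $g$. If $Z$ depends on $X^*$, the same construction still gives an observationally equivalent regression, and Theorem 1 says that it cannot be additive.

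For estimation we take a continuously distributed $Z$, with $D\ge1$, and a density that jumps at the edge. Choose units so that $Z\in[0,1]^D$ and the initial segment of the support to be studied is $[0,1]$. Fix $L>1$ and $2<s_0<s_1$. Let $p$ be the density of $(X^*,Z)$, and normalize $\int_0^1m_d=0$. For $s\in[s_0,s_1]$, let $\Theta_s$ be the set of $\theta=(g,m,p)$ with $g(0)=0$ that satisfy the following assumption.

**Assumption 3. (1):** *$|\mu|$, $\|m_d\|_s$, $\|g\|_s$ and $\|p(\cdot,z)\|_s$ are at most $L$ for all $d$ and $z$, and $p(x,\cdot)$ is $L$-Lipschitz for $x\in[0,1]$.*

**(2):** *$p\ge1/L$ on $[0,1]\times[0,1]^D$.*

**(3):** *With $r(x)=E[Z_1|X^*=x]$, both $|g(x)|$ and $|r(x)-r(0)|$ are at least $x/L$ on $[0,1]$.*

**(4):** *For all $z$, the functions $p(\cdot,z)$ and $gp(\cdot,z)$ have total variation at most $L$ on $\mathbb R$, and $\int(1+x)(1+|g(x)|)p(x,z)dx\le L$.*

Beyond $x=1$ only part (4) applies.

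To motivate the estimator, let $f$ be the density of $X^*$ and put $h_q(x)=E[q(Z)|X^*=x]f(x)$ for bounded $q$. Mark the objects of a candidate $\tilde\theta$ with a tilde, and define

$$\delta=\tilde m-m,\qquad k_{0,q}=h_q,\qquad k_{1,q}=gh_q-h_{\delta q}.$$

Assumption 1 gives

$$E[\{Y-\tilde m(Z)\}^iq(Z)e^{{\rm i}tX}]=\phi(t)k_{i,q}^{\rm ft}(t),\qquad i=0,1.\tag{2.1}$$

The functions

$$W_{i,q}=f*(\tilde g^i\tilde h_q)-k_{i,q}*\tilde f,\qquad V_{i,q}=W_{i,q}'\tag{2.2}$$

vanish when the candidate is correct. By (2.1), their convolutions with $F_\epsilon$ can be estimated without knowing $F_\epsilon$.

Let $K^{\rm ft}$ be a smooth even function with values in $[0,1]$, equal to one on $[-1,1]$ and to zero outside $[-2,2]$. Put $K_S(x)=SK(Sx)$ and

$$\hat H_{i,q,S}(x)=\frac1n\sum_{j=1}^n\{Y_j-\tilde m(Z_j)\}^iq(Z_j)K_S(x-X_j),$$
$$R_{i,q,S}=\big\{\hat H_{0,1,S}*(\tilde g^i\tilde h_q)-\hat H_{i,q,S}*\tilde f\big\}'.$$

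Then $E[R_{i,q,S}]=K_S*F_\epsilon*V_{i,q}$. Let $S$ range over the powers of two in $[1,n^{1/5}]$. Let $\mathcal Q_n$ consist of the indicators $q(z)=\mathbb I\{z_d\in J\}$, where $J\subset[0,1]$ is a dyadic interval of length $|q|\ge n^{-1/2}$. For a constant $\lambda$, define

$$\mathcal C_n(s)=\Big\{\tilde\theta\in\Theta_s:\ \|R_{i,q,S}\|_\infty\le\lambda\sqrt{|q|S\log n/n}\ \text{ for all }i,\ q\in\mathcal Q_n,\ S\Big\}.$$

These sets decrease in $s$. Let $\hat s$ be the largest point of the grid $\{s_0+j/\log n\}\cap[s_0,s_1]$ at which $\mathcal C_n$ is nonempty. The estimator $\hat\theta$ is any element of $\mathcal C_n(\hat s)$, and is arbitrary if all the sets are empty.

**Remark 2.** [Tuning and measurability] Any $\lambda$ above the constant $\lambda_0(D,L,K)$ of Lemma 1 will do. No bandwidth or ridge parameter has to be matched to the error. The criterion is continuous in $\tilde m$ for the sup norm and in $(\tilde p,\tilde g\tilde p)$ for the $L_1$ norm. On the event of Lemma 1 the true $\theta$ satisfies the constraints strictly. Searching fixed countable dense subsets of the $\Theta_s$ therefore gives a measurable estimator with the same guarantees.

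## 3. Asymptotic properties

### 3.1. Upper bounds

Fix an interval $\mathcal I=[b_0,b_1]\subset(0,1)$ and let $\tau_0=\min\{b_0,1-b_1,(b_1-b_0)/4\}$. The loss is

$$\mathcal L(\tilde\theta,\theta)=\min_{|\tau|\le\tau_0}\sup_{x\in\mathcal I}|\tilde g(x)-g(x-\tau)|+|\tilde\mu-\mu|+\sum_{d=1}^D\|\tilde m_d-m_d\|_\infty.$$

**Assumption 4.** *The sample is i.i.d. The quantities $E|\epsilon|$, $E[Y^8]$ and $\sup_{x,z}E[Y^8|X^*=x,Z=z]p(x,z)$ are at most $L$.*

The next two assumptions describe the usual error classes. The estimator uses neither.

**Assumption 5.** *For some $\beta>1/2$, the characteristic function $\phi_0$ of some translate of $\epsilon$ satisfies $|\phi_0(t)|\ge L^{-1}(1+|t|)^{-\beta}$ and $|\phi_0'(t)|\le L(1+|t|)^{-\beta-1}$.*

**Assumption 6.** *For some $\gamma>1$, $|\phi(t)|\ge L^{-1}\exp(-L|t|^\gamma)$.*

**Theorem 2.** *Suppose Assumptions 1, 3 and 4 hold and $\lambda>\lambda_0$. Define $\rho_n$ as follows.*

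**(1):** *Under Assumption 5, $\rho_n=(\log n/n)^{s/(2s+2\beta+1)}$.*

**(2):** *Under Assumption 6, $\rho_n=(\log n)^{-s(\gamma+1)/(2\gamma)}$.*

**(3):** *With no further assumption, $\rho_n=(\log n)^{-s/2}$.*

*In each case there is a constant $C$ such that, with probability tending to one uniformly over $s\in[s_0,s_1]$ and the admissible distributions,*

$$\theta\in\mathcal C_n(s)\qquad\text{and}\qquad\mathcal L(\tilde\theta,\theta)\le C\rho_n\quad\text{for all }\tilde\theta\in\mathcal C_n(s)\cup\{\hat\theta\}.$$

*The bound holds with a shift satisfying $|\tau|\le C\rho_n^{(s+1)/(s+2)}$.*

Thus $\hat\theta$ adapts both to the smoothness and to the error distribution. For a given $s$, the set $\mathcal C_n(s)$ is a conservative confidence set. Its coverage is uniform over the error distributions allowed by Assumption 4, and its size adapts to the actual one.

**Remark 3.** [Translation] No shift enters the bounds for $\mu$ and $m_d$. If the end point of the latent covariate is known, one may also want the error of $\hat g$ without a shift. Theorem 2 bounds it by $C\rho_n^{(s+1)/(s+2)}$. We do not claim that this last rate is optimal.

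**Remark 4.** [Comparison with Dong, Otsu and Taylor (2022)] With known errors and smoothness two, their uniform rates are $n^{-6/(19+10\beta)}$ for ordinary smooth errors and $(\log n)^{-3/5}$ for normal errors. For every $s>2$, the rates in Theorem 2 are faster than $n^{-6/(15+6\beta)}$ and $(\log n)^{-3/2}$. The design assumptions differ, since their known-error results need no edge and no relevance condition.

### 3.2. Lower bounds

**Theorem 3.** *Fix $s$ and one of the following error distributions. Let $\rho_n$ be as in the corresponding case of Theorem 2.*

**(1):** *The standard gamma distribution with shape $\beta>1/2$, or the standard Laplace distribution, for which $\beta=2$.*

**(2):** *A distribution with a finite mean and $|\phi(t)|\le C\exp(-c|t|^\gamma)$, where $c>0$ and $\gamma>1$.*

**(3):** *A distribution with a finite mean and compactly supported $\phi$.*

*If $L$ is large enough, there is $c'>0$ such that*

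$$\liminf_{n\to\infty}\ \inf_{\check\theta}\ \sup P\{\mathcal L(\check\theta,\theta)\ge c'\rho_n\}\ge\tfrac12.$$

*The infimum is over all estimators, which may use $F_\epsilon$. The supremum is over the distributions with this $F_\epsilon$ that satisfy Assumptions 1, 3 and 4.*

The distributions in (1) satisfy Assumption 5. Normal distributions satisfy both (2) and Assumption 6 with $\gamma=2$. A density proportional to $(\sin x/x)^4$ satisfies (3). In each of these cases, knowledge of $F_\epsilon$ does not improve the minimax rate for $\mathcal L$. The lower bounds come from $g$, and we make no optimality claim for an individual $m_d$.

The last result shows that the jump cannot simply be dropped.

**Theorem 4.** *Require the lower bound in Assumption 3 (2) only on $\mathcal I\times[0,1]^D$. Keep the rest of Assumptions 1, 3 and 4, and let $F_\epsilon$ be an unknown symmetric distribution satisfying Assumption 5 with $\beta=2$. If $L$ is large enough, then for every $\zeta>0$,*

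$$\liminf_{n\to\infty}\ \inf_{\check\theta}\ \sup P\{\mathcal L(\check\theta,\theta)\ge n^{-\zeta}\}\ge\tfrac12.$$

*This holds even for one known design density $p$ under which $X^*$ is lognormal.*

## 4. Conclusion

When the latent covariate has an edge and the relevance condition holds, an additive model is identified from one noisy measurement with an arbitrary classical error. When the density jumps at the edge, the components can be estimated, up to a translation of the latent covariate, at the minimax rates for known errors.

Three questions remain. The estimator solves a nonconvex feasibility problem, and we have not studied its computation or finite-sample behavior. The optimal rates are unknown for edges with $a\ne1$ and for the shift $\tau$. A limit distribution would give sharper inference than $\mathcal C_n(s)$.

## Appendix A. Proofs for Section 2

Write $u[x,v]=\int_0^1u'(x-tv)dt$, so that $u(x)-u(x-v)=v\,u[x,v]$. Given a function $\eta$, put $\mathcal Nh=h+\eta*h$. We use the convolution theorem of Titchmarsh (1926) in this form: if $u,v$ are locally integrable on $[0,b)$, $u>0$ on $(0,b)$ and $u*v=0$ on $(0,b)$, then $v=0$ almost everywhere on $(0,b)$.

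### A.1. Proof of Theorem 1

Let the structure without tildes satisfy Assumption 2 (2). Computing (2.1) under both structures gives $\phi k_{i,q}^{\rm ft}=\tilde\phi\,(\tilde g^i\tilde h_q)^{\rm ft}$, and hence $\phi W_{i,q}^{\rm ft}=0$. So $W_{i,q}^{\rm ft}$ vanishes near zero. It is analytic in the upper half-plane and continuous up to the real line, so it vanishes identically. Thus

$$f*(\tilde g^i\tilde h_q)=k_{i,q}*\tilde f\quad\text{on }(0,b).\tag{A.1}$$

**Step 1: The edge.** Write $f=x^{a-1}\bar f$, with $\bar f$ smooth and positive. We compare leading terms in (A.1) as $x\downarrow0$, using $x^{u-1}*x^{v-1}=B(u,v)x^{u+v-1}$.

For $i=1$ and $q=\delta$, the left side is $O(x^{a+\tilde a})$. Hence $E[\delta(Z)^2\ell(0,Z)]=0$, so $\delta(Z)=0$ almost surely. The case $i=0$, $q=w$ gives $\tilde r(0)=r(0)$, and we subtract this constant from $w$. The cases $(i,q)=(1,1),(0,w),(1,w)$ then give

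$$\tilde a\tilde g'(0)=ag'(0),\qquad\tilde a\tilde r'(0)=ar'(0),\qquad\tilde a(\tilde a+1)\tilde g'(0)\tilde r'(0)=a(a+1)g'(0)r'(0).$$

Dividing the third equation by the product of the first two yields $\tilde a=a$. Therefore $\tilde g'(0)=g'(0)$.

**Step 2: Abel's reduction.** Fix an integer $N>a$ and put $\mathcal Du=(x^{N-a-1}*u)^{(N)}$. Let $\kappa(x,v)$ be smooth and $u$ continuous. The convolution of $\int_0^x(x-v)^{a-1}\kappa(x,v)u(v)dv$ with $x^{N-a-1}$ is $\int_0^x(x-v)^{N-1}\bar\kappa(x,v)u(v)dv$, where

$$\bar\kappa(x,v)=\int_0^1(1-t)^{N-a-1}t^{a-1}\kappa(v+t(x-v),v)dt.$$

Differentiating $N$ times gives, with a constant $c_a>0$,

$$\mathcal D\int_0^x(x-v)^{a-1}\kappa(x,v)u(v)dv=c_a\kappa(x,x)u(x)+\int_0^x\kappa^\sharp(x,v)u(v)dv.\tag{A.2}$$

Here $\kappa^\sharp$ is a linear combination of $(x-v)^{j-1}\partial_x^j\bar\kappa$ for $1\le j\le N$. On compact sets, therefore,

$$|\kappa^\sharp(x,v)|\le C\Big\{x+\sup_{v\le y\le x}|\partial_y\kappa(y,v)|\Big\}.\tag{A.3}$$

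Let $c_0=\lim_{x\downarrow0}\tilde f(x)/f(x)$. Then $\tilde f/c_0-f$ is $x^a$ times a smooth function. By (A.2), the equation $\mathcal D(\eta*f)=\mathcal D(\tilde f/c_0-f)$ is a Volterra equation of the second kind, and it has a continuous solution $\eta$ on $[0,b)$. Both convolutions with $x^{N-a-1}$ vanish at zero together with their first $N-1$ derivatives. Titchmarsh's theorem therefore gives $\tilde f=c_0\mathcal Nf$. Substituting in (A.1) and cancelling $f$ by the same theorem, we obtain

$$\tilde h_q=c_0\mathcal Nh_q,\qquad\mathcal N(gh_q)=\tilde g\,\mathcal Nh_q.\tag{A.4}$$

**Step 3: Show $\eta=0$.** Take the second identity in (A.4) for $q=w$, and subtract $r(x)$ times the same identity for $q=1$. The result is

$$\int_0^x(x-v)^{a-1}\kappa(x,v)\,v\eta(v)dv=0,\qquad\kappa(x,v)=\{\tilde g(x)-g(x-v)\}\,r[x,v]\,\bar f(x-v).$$

Since $g$ and $\tilde g$ agree to first order at zero, (A.3) gives $|\kappa^\sharp(x,v)|\le Cx$. Also, $\kappa(x,x)=\tilde g(x)r[x,x]\bar f(0)$. On any interval $[0,x_1]$ that contains no positive zero of $\tilde g$, Assumption 2 (2) gives $|\kappa(x,x)|\ge x/C$. By (A.2),

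$$|x\eta(x)|\le C\int_0^x|v\eta(v)|dv.$$

Gronwall's inequality gives $\eta=0$ on $[0,x_1]$, and so $\tilde g=g$ there. A first positive zero of $\tilde g$ in $(0,b)$ would then be a zero of $g$, which is excluded. Hence $\eta=0$ on $[0,b)$.

By (A.4), $\tilde g=g$ and $\tilde h_q=c_0h_q$ on $[0,b)$ for every bounded $q$. This proves the first claims. If $b=\infty$, then $\tilde f=f$ and $(\phi-\tilde\phi)f^{\rm ft}=0$. Since $f^{\rm ft}$ vanishes on no interval, $\phi=\tilde\phi$. ∎

## Appendix B. Proofs for Section 3

In B.1 and Appendix C, constants depend only on $D,L,s_0,s_1,\mathcal I,K,\lambda$ and on $\beta$ or $\gamma$. We take $n$ large and put $b_2=(1+b_1)/2$.

### B.1. Proof of Theorem 2

Work on the event of Lemma 1. Since $V_{i,q}=0$ at the true parameter, $\theta\in\mathcal C_n(s)$. If $s'$ is the largest grid point not exceeding $s$, then both $\theta$ and $\hat\theta$ lie in $\mathcal C_n(s')$. Replacing $s$ by $s'$ changes the claimed bounds by a bounded factor. It therefore suffices to treat $\tilde\theta\in\mathcal C_n(s)$, for which

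$$\|K_S*F_\epsilon*V_{i,q}\|_\infty\le2\lambda\sqrt{|q|S\log n/n}.\tag{B.1}$$

The rest of the proof is deterministic. For every bounded $q$,

$$\|V_{i,q}\|_\infty+\|V_{i,q}\|_1+\int(1+x)|W_{i,q}|dx+\|V_{i,q}\|_s\le C\|q\|_1.\tag{B.2}$$

The first three bounds follow from Assumption 3 (4) and $V_{i,q}=(\tilde g^i\tilde h_q)*df-k_{i,q}*d\tilde f$. For the last, the formula $u*v(x)=x\int_0^1u(tx)v(x-tx)dt$ shows that convolution is bounded on each Hölder space over $[0,1]$. Now use $(u*v)'=u(0)v+u'*v$ and $(u'*v)'=v(0)u'+u'*v'$.

**Step 1: Remove the error distribution.** We find powers of two $T$ and $S_*\ge T^{1/2}$ such that $\rho:=T^{-s}\asymp\rho_n$ and

$$\sup_{[-1,b_2]}|K_T*V_{i,q}|\le C|q|^{1/2}\rho\quad\text{for }q\in\mathcal Q_n,\tag{B.3}$$
$$\sup_{[-1,b_2]}|K_{S_*}*V_{i,q}|\le C|q|\rho\quad\text{for }q\in\mathcal Q_n\text{ with }|q|=1/T.\tag{B.4}$$

*Case (1).* The function $u(t)=K^{\rm ft}(t/S)/\phi_0(t)$ has $\|u\|_2\le CS^{\beta+1/2}$ and $\|u'\|_2\le CS^{\beta-1/2}$. By the Cauchy–Schwarz inequality and Plancherel's identity, its inverse transform has $L_1$ norm at most $C(\|u\|_2\|u'\|_2)^{1/2}\le CS^\beta$. Convolving that inverse transform with $K_{2S}*F_\epsilon*V_{i,q}$ gives a translate of $K_S*V_{i,q}$.

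Let $T$ be the largest power of two with $T^{s+\beta+1/2}\le\sqrt{n/\log n}$. Then $2T\le n^{1/5}$, and (B.1) gives

$$\|K_S*V_{i,q}\|_\infty\le C|q|^{1/2}(S/T)^{\beta+1/2}\rho\qquad(S\le T).$$

Taking $S=T$ proves (B.3). Taking $S_*\in[T^{1/2},2T^{1/2}]$ proves (B.4), because $\beta>1/2$.

*Cases (2) and (3).* Put $t_n=\{\log n/(20L)\}^{1/\gamma}$ in case (2) and $t_n=1/(2L)$ in case (3). Then $|\phi|\ge n^{-1/20}/L$ on $[-t_n,t_n]$. In case (3) this follows from $|1-\phi(t)|\le L|t|$.

Take $S\in[\log n,2\log n]$ and $u=|q|^{-1/2}K_S*F_\epsilon*W_{i,q}$. By (B.1) and (B.2), $\|u'\|_\infty\le Cn^{-1/2}\log n$ and $\int(1+|x|)|u|\le C$. We have $\|u\|_\infty^2\le\|u'\|_\infty\|u\|_1$ and $\|u\|_1\le2A\|u\|_\infty+C/A$ for every $A>0$. Hence $\|u\|_1\le Cn^{-1/8}(\log n)^{1/4}$. Since $|V_{i,q}^{\rm ft}|=|tW_{i,q}^{\rm ft}|$,

$$|V_{i,q}^{\rm ft}(t)|\le|q|^{1/2}n^{-1/20}\qquad(|t|\le t_n).$$

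For a large constant $C_1$, the function $F=V_{i,q}^{\rm ft}/(C_1|q|^{1/2})$ is analytic and bounded by one in the upper half-plane, and continuous up to its boundary. Thus $\log|F|$ is at most the Poisson integral of its boundary values (Garnett, 1981, Chapter II).

Let $T$ be the largest power of two with $200\pi T^2\le t_n\log n$. Then $T^{-s}\asymp\rho_n$ and $t_n\le T$. For $|t|\le2T$ and $0<y\le T$,

$$\log|F(t+{\rm i}y)|\le-\frac{\log n}{20\pi}\int_{-t_n}^{t_n}\frac{y\,dv}{(t-v)^2+y^2}\le-\frac{t_ny\log n}{100\pi T^2}\le-2y.$$

Fix $x\le1$. On this rectangle, $G(z)=F(z)e^{-{\rm i}zx}$ satisfies $|G(t+{\rm i}y)|\le e^{-y}$. Its $N$-fold primitive

$$G_N(t)=\frac1{(N-1)!}\int_{{\rm i}T}^t(t-z)^{N-1}G(z)dz$$

is bounded on $[-2T,2T]$ by a constant depending only on $N$. To see this, integrate horizontally to $t+{\rm i}T$ and then vertically. Integrating by parts $N$ times,

$$|K_T*V_{i,q}(x)|\le C|q|^{1/2}\Big|\int K^{\rm ft}(t/T)G_N^{(N)}(t)dt\Big|\le C|q|^{1/2}T^{1-N}.$$

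With $N\ge s_1+2$ and $S_*=T$, this proves (B.3) and (B.4).

In all cases, Lemma 2 (1) and (B.3) give

$$\sup_{[0,b_2]}|V_{i,q}|\le C|q|^{1/2}\rho\qquad(q\in\mathcal Q_n).\tag{B.5}$$

**Step 2: Represent the candidate as a convolution.** On $[0,1]$, the operator $e\mapsto(f*e)'=f(0)e+f'*e$ has inverse $V\mapsto(V+\omega*V)/f(0)$. The resolvent kernel $\omega$ is continuous, and the Neumann series gives $|\omega|\le C$.

Put $c_0=\tilde f(0)/f(0)\in[L^{-2},L^2]$, and let $\eta$ solve $f(0)\eta+f'*\eta=\tilde f'/c_0-f'$. Then $\tilde f=c_0\mathcal Nf$ on $[0,1]$ and $|\eta|\le C$. The identity $(f'*\eta)'=f'(0)\eta+f''*\eta$ raises the smoothness of $\eta$ one derivative at a time, giving $\|\eta\|_{s-1}\le C$.

Define $e_{i,q}=\tilde g^i\tilde h_q-c_0\mathcal Nk_{i,q}$. On $[0,1]$ we have $W_{i,q}=f*e_{i,q}$, so

$$e_{i,q}=(V_{i,q}+\omega*V_{i,q})/f(0).\tag{B.6}$$

Eliminating $\tilde h_q$ between $e_{0,q}$ and $e_{1,q}$ gives

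$$\mathcal N(gh_q)-\tilde g\,\mathcal Nh_q=\mathcal Nh_{\delta q}+E_q,\qquad E_q=(\tilde ge_{0,q}-e_{1,q})/c_0.\tag{B.7}$$

The term $E_q$ is linear in $q$. On $[0,b_2]$ it is $O(\|q\|_1)$ for every bounded $q$, and by (B.5) it is $O(|q|^{1/2}\rho)$ for $q\in\mathcal Q_n$.

Let $q$ be a bounded Lipschitz function of one coordinate. The difference between its dyadic averages at levels $j$ and $j-1$ is a combination of $2^j$ indicators with coefficients $O(2^{-j})$. It contributes $O(2^{-j/2}\rho)$ to $E_q$. The remainder after the finest level in $\mathcal Q_n$ contributes $O(n^{-1/2})=O(\rho)$. Hence, for every additive $q$ whose components have bounded sup norms and Lipschitz constants,

$$\sup_{[0,b_2]}|E_q|\le C\rho.\tag{B.8}$$

**Step 3: Remove $\delta$ from (B.7).** The left side of (B.7) vanishes at $x=0$. Thus $|h_{\delta q}(0)|\le C\rho$ for every $q$ covered by (B.8).

Fix $x\in[0,1]$, and let $w(z)=1$ or $w(z)=z_1$. Additive functions form a closed subspace of $L_2([0,1]^D)$. By the Riesz representation theorem there is an additive $q$ with $\|q\|_2\le C$ such that

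$$\int u(z)q(z)p(0,z)dz=\int u(z)w(z)p(x,z)dz\quad\text{for all additive }u.$$

Write $q=q_0+\sum_dq_d$ with $\int q_d=0$. Taking $u$ to depend only on $z_d$ gives

$$q_d(z_d)\int p(0,z)dz_{-d}=\int\{w(z)p(x,z)-(q-q_d)p(0,z)\}dz_{-d}.$$

Since $q-q_d$ does not depend on $z_d$, Assumption 3 shows that $q_d$ has bounded sup norm and Lipschitz constant. So (B.8) applies to $q$. Taking $u=\delta$ yields $|h_{\delta w}(x)|=|h_{\delta q}(0)|\le C\rho$. Now (B.7) and (B.8), applied to the two choices of $w$, give

$$|\mathcal N(gf)-\tilde g\,\mathcal Nf|+|\mathcal N(grf)-\tilde g\,\mathcal N(rf)|\le C\rho\quad\text{on }[0,b_2].\tag{B.9}$$

**Step 4: Bound the error in $g$.** We have $\mathcal Nf=\tilde f/c_0\ge L^{-3}$, so Lemma 3 applies. It provides $c_1\in[1/2,2]$ and $\tau=O(\rho^{(s+1)/(s+2)})$ such that, for every $h$,

$$\sup_{x\in\mathcal I}|\mathcal Nh(x)-c_1h(x-\tau)|\le C\rho\|h\|_s.\tag{B.10}$$

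Use this for $h=f$ and $h=gf$ in (B.9). Since $f\ge1/L$,

$$\sup_{x\in\mathcal I}|\tilde g(x)-g(x-\tau)|\le C\rho.\tag{B.11}$$

**Step 5: Bound the error in $m$.** Let $q\in\mathcal Q_n$ have $|q|=1/T$. The functions $h_q$, $gh_q$ and $h_{\delta q}$ have Hölder norms $O(|q|)$. By (B.7), (B.10) and (B.11),

$$c_1h_{\delta q}(x-\tau)=-E_q(x)+O(|q|\rho)\qquad(x\in\mathcal I).$$

Integrate against a fixed smooth probability density $\chi$ supported in $\mathcal I$. For $\psi=\chi$ or $\psi=\chi\tilde g$, (B.6) gives

$$f(0)\int\psi e_{i,q}=\int V_{i,q}(y)\Big\{\psi(y)+\int_0^1\omega(v)\psi(y+v)dv\Big\}dy.$$

The function in braces is supported in $[-1,b_1]$ and has bounded Hölder norm on $\mathbb R$. By Lemma 2 (2) and (B.4), the integral is $O(|q|\rho+|q|S_*^{-2s})=O(|q|\rho)$. Therefore

$$\Big|\int\delta(z)q(z)\bar p(z)dz\Big|\le C|q|\rho,\qquad\bar p(z)=\int\chi(x)p(x-\tau,z)dx.\tag{B.12}$$

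The function $\bar p$ is Lipschitz and takes values in $[1/L,L]$.

Write $\delta=\delta_0+\sum_d\delta_d$ with $\delta_d=\tilde m_d-m_d$. Put

$$\Delta=|\delta_0|+\sum_d\|\delta_d\|_\infty,\qquad u_d(z_d)=\int\delta\bar p\,dz_{-d},\qquad\bar u=\max_d\|u_d\|_\infty.$$

Interpolation between $\|\delta_d\|_\infty\le\Delta$ and $\|\delta_d\|_s\le2L$ gives $\|\delta_d'\|_\infty\le C\Delta^{1-1/s}$. The Lipschitz constant of $u_d$ has the same order. By (B.12), the average of $u_d$ over each dyadic interval of length $1/T$ is $O(\rho)$. Thus

$$\bar u\le C(\rho+T^{-1}\Delta^{1-1/s}).$$

On the other hand,

$$\|\delta\|_2^2\le L\int\delta^2\bar p=L\Big(\delta_0\int u_1+\sum_d\int\delta_du_d\Big)\le C\|\delta\|_2\,\bar u,$$

so $\|\delta\|_2\le C\bar u$. The identity $\delta_d\int\bar p\,dz_{-d}=u_d-\int(\delta-\delta_d)\bar p\,dz_{-d}$ then gives $\Delta\le C\bar u$. Hence $\Delta\le C(\rho+\rho^{1/s}\Delta^{1-1/s})$, which implies $\Delta\le C\rho$. Together with (B.11), this proves the theorem. ∎

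### B.2. Proof of Theorem 3

**Step 1: A submodel.** For $x\ge0$, let

$$f_0(x)=\frac2{(1+x)^3},\qquad g_0(x)=\frac x{2(1+x)},\qquad p(x,z)=f_0(x)\{1+g_0(x)(2z_1-1)\}.$$

Then $r=1/2+g_0/6$. Take $m=0$, and let $Y\in\{-1,1\}$ have conditional mean $g_v(X^*)$, where $g_v=g_0+(1+x)^4v/2$.

Let $\mathcal I_0$ be the middle half of $\mathcal I$. The functions $v$ below vanish to the left of $\mathcal I_0$, have $\|v\|_s\le1$, and satisfy $\sup_x(1+x)^4(|v|+|v'|)\to0$. For large $L$ and $n$ they define parameters $\theta_v$ that satisfy Assumptions 1, 3 and 4, with $1/10\le g_v'\le1$ on $[0,1]$.

Under $v=0$, the density of $(Y,X,Z)$ is at least $(f_0*F_\epsilon)/8$. Under $v$ it changes by

$$\tfrac y2\big\{v*F_\epsilon+(z_1+\tfrac12)(xv)*F_\epsilon\big\}.\tag{B.13}$$

Suppose one estimate has loss at most $\varepsilon$ under both $\theta_v$ and $\theta_{\bar v}$. Then $|g_v(x-\tau)-g_{\bar v}(x-\bar\tau)|\le2\varepsilon$ on $\mathcal I$ for two admissible shifts. At $x=b_0$ both perturbations vanish, and $g_0'\ge1/8$, so $|\tau-\bar\tau|\le16\varepsilon$. It follows that

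$$\sup_{\mathcal I_0}|g_v-g_{\bar v}|\le18\varepsilon.\tag{B.14}$$

It therefore suffices to construct hypotheses that are separated by a multiple of $\rho_n$ on $\mathcal I_0$ and cannot be told apart.

**Step 2: Case (1).** Let $T=(n/\log n)^{1/(2s+2\beta+1)}$. Let $\psi\ne0$ be smooth and compactly supported, with $\psi^{\rm ft}$ vanishing at zero to order at least $\beta+3$. Choose $M\asymp T$ functions $v_j=cT^{-s}\psi(T(x-x_j))$ with disjoint supports in $\mathcal I_0$, where $c$ is small.

Put $u=(x^lv_j)*F_\epsilon$ for $l=0,1$. On $[b_0,\infty)$ we have $f_0*F_\epsilon\ge P(0\le\epsilon\le b_0)f_0$. The function $\phi$ and its first two derivatives are $O(|t|^{-\beta})$. By Plancherel's identity,

$$\int_{b_0}^\infty\frac{u^2}{f_0*F_\epsilon}\le C\int(1+x^4)u^2\le Cc^2T^{-2s-2}\sum_{k=0}^3\int\frac{|(\psi^{\rm ft})^{(k)}(t/T)|^2}{|t|^{2\beta}}dt\le Cc^2T^{-2s-2\beta-1}.$$

For gamma errors, $u=0$ on $(-\infty,b_0)$. For Laplace errors, on that half-line $f_0*F_\epsilon\ge e^x/C$, and the vanishing moments of $\psi$ give

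$$|u(x)|=\tfrac12e^x\Big|\int e^{-y}y^lv_j(y)dy\Big|\le Cc\,e^xT^{-s-3}.$$

So the same bound holds for the integral over $\mathbb R$.

By (B.13), the Kullback–Leibler divergence of the sample under $v_j$ from the sample under $v=0$ is at most $Cc^2\log n$. By Fano's inequality, every rule for choosing $j$ succeeds with average probability at most $(Cc^2\log n+\log2)/\log M$. This is below $1/2$ for small $c$, and (B.14) finishes the case.

**Step 3: Cases (2) and (3).** Choose $t_n\ge1$ so that $|\phi(t)|\le n^{-5}$ for $|t|>t_n$. We can take $t_n\asymp(\log n)^{1/\gamma}$ in case (2) and $t_n$ constant in case (3). For a small constant $x_*>0$, put

$$N=\lceil20\log n\rceil,\qquad T=(Nt_n/x_*)^{1/2},\qquad G(t)=\Big(\frac t{t+{\rm i}t_n}\Big)^N.$$

Then $T^{-s}\asymp\rho_n$, and $t_n\le T^\alpha$ for some $\alpha\in(0,1)$. Since $t/(t+{\rm i}t_n)=1-t_n/(t_n-{\rm i}t)$, $G$ is the Fourier transform of a finite signed measure on $[0,\infty)$.

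Fix $\alpha'\in(\alpha,1)$. Take a Gevrey bump $\psi$ with maximum one, such that $\psi^{\rm ft}$ and each of its derivatives are $O(e^{-|t|^{\alpha'}})$, and such that $\psi$ and $\psi(\cdot-x_*)$ are supported in $\mathcal I_0$. Define $\xi$ and $v$ by

$$\xi^{\rm ft}(t)=\psi^{\rm ft}(t)\frac{G(T+t)}{G(T)},\qquad v(x)=cT^{-s}\,{\rm Re}\{e^{-{\rm i}Tx}\xi(x)\}.$$

Both vanish to the left of $\mathcal I_0$. Direct calculation gives

$$\frac{G'(t)}{G(t)}=\frac{{\rm i}x_*T^2}{t(t+{\rm i}t_n)},\qquad|G(T)|^{-1}\le e^{t_n},\qquad|G^{(l)}|\le C_lN^l\ \text{ on }\mathbb R.$$

For $t\ge T/2$, the ratio $G'/G$ and all its derivatives are bounded, and its real part lies in $[0,8t_n/T]$. Use this for $|t|\le T/2$, and the other two bounds for $|t|>T/2$, to get

$$|G^{(l)}(T+t)/G(T)|\le C_l\exp(C|t|^\alpha)\qquad(t\in\mathbb R).$$

Also, $G(T+t)/G(T)\to e^{{\rm i}x_*t}$ for each $t$. So $\xi$ stays bounded in the Schwartz space and converges uniformly to $\psi(\cdot-x_*)$. For small $c$, the function $v$ is therefore admissible, and $\sup_{\mathcal I_0}|v|\ge cT^{-s}/2$.

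The transform of $e^{-{\rm i}Tx}\xi$ is $\psi^{\rm ft}(t-T)G(t)/G(T)$. On $[-t_n,t_n]$ we have $|G|+|G'|\le CN2^{-N/2}$, and $e^{t_n}=n^{o(1)}$. Hence $v^{\rm ft}$ and its derivative are $O(n^{-6})$ on that interval. Elsewhere $|\phi|\le n^{-5}$.

It follows that $u=(x^lv)*F_\epsilon$ satisfies $\|u\|_\infty\le Cn^{-5}$ for $l=0,1$. Since $\int|xu|\le C$, we get $\|u\|_1\le Cn^{-5/2}$. By (B.13), the total variation distance between the samples under $v$ and under $0$ tends to zero. The claim follows from (B.14). ∎

### B.3. Proof of Theorem 4

Use the design and binary outcome of B.2, with $f_0$ replaced by the standard lognormal density. Let $\psi\ne0$ be a smooth bump supported in $\mathcal I_0$. Put $T=n^{\zeta/(2s)}$ and $v=cT^{-s}\psi(x)\cos(3Tx)$.

Let $f_1$ be the equal mixture of the standard Laplace density and the Student density with three degrees of freedom. Put $f_2=(1-c)f_1+cK_T*f_1$. Since $f_1\asymp(1+|x|)^{-4}$, we have $|K_T|*f_1\le Cf_1$. So $f_2$ is a symmetric density with a bounded first absolute moment when $c$ is small. Its transform is $f_1^{\rm ft}(t)\{1-c+cK^{\rm ft}(t/T)\}$, so both densities satisfy Assumption 5 with $\beta=2$, uniformly in $T$.

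Compare the regression $g_0+(1-c)v$ with error density $f_1$, and the regression $g_0+v$ with error density $f_2$. The two densities of $(Y,X,Z)$ differ by

$$\tfrac c2\,f_1*\big\{K_T*u-u+yK_T*(vp(\cdot,z))\big\},\qquad u=(1+yg_0)p(\cdot,z).$$

Both $u$ and $\bar u=\psi p(\cdot,z)$ are Schwartz functions, uniformly in $(y,z)$. Thus $\|K_T*u-u\|_1$ and $\|K_{T/2}*\bar u-\bar u\|_1$ are $O(T^{-N})$ for every $N$. Moreover, $K_T*\{(K_{T/2}*\bar u)\cos(3Tx)\}=0$, because the two Fourier transforms have zero product.

The total variation distance between the samples is therefore $O(nT^{-N})$, which tends to zero for large $N$. The regressions differ by a multiple of $n^{-\zeta/2}$ on $\mathcal I_0$. The argument for (B.14) completes the proof. ∎

## Appendix C. Lemmas

**Lemma 1.** *Under Assumptions 1, 3 and 4, there is $\lambda_0=\lambda_0(D,L,K)$ such that, with probability tending to one uniformly,*

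$$\|R_{i,q,S}-K_S*F_\epsilon*V_{i,q}\|_\infty\le\lambda_0\sqrt{|q|S\log n/n}$$

*for all $\tilde\theta\in\Theta_{s_0}$, $i\in\{0,1\}$, $q\in\mathcal Q_n$ and $S$.*

*Proof.* The total variations of $\tilde g^i\tilde h_q$ and $\tilde f$ are at most $L|q|$ and $L$. It therefore suffices to prove a bound of the same form for $\hat H_{i,q,S}-E[\hat H_{i,q,S}]$. By Taylor's formula, $\tilde m$ is a bounded constant plus mixtures of the functions $(z_d-v)_+$, $v\in[0,1]$, with bounded total mass. So we need only consider centered averages of $Aq(Z)K_S(x-X)$, where $A$ is $1$, $Y$ or $(Z_d-v)_+$. The target bound is at least $S^{1/2}n^{-3/4}$.

With probability $1-O(n^{-1/7})$, all $|Y_j|\le n^{1/7}$ and all $|X_j|\le n^2$. Independence of $\epsilon$ and Assumptions 3 and 4 give

$$E[(1+Y^8)q(Z)u(X)]\le C|q|\,\|u\|_1\quad\text{for }u\ge0.$$

Truncating $Y$ at $n^{1/7}$ thus changes the expectations by $O(1/n)$. The truncated summands have variance at most $C|q|S$ and are bounded by $Cn^{1/7}S$.

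For $|x|\ge2n^2$, the average and its expectation are $O(S/n)$. This follows from the decay of $K$, the bound $P(|X|>n^2)\le Cn^{-2}$ and the Cauchy–Schwarz inequality.

For $|x|\le2n^2$, the summands are $Cn$-Lipschitz in $(x,v)$. We may therefore restrict $(x,v)$ to a grid of mesh $n^{-2}$. There are polynomially many choices of $(x,v,q,S)$. Bernstein's inequality and a union bound control all the deviations, with probability $1-O(1/n)$, by

$$C\big\{\sqrt{|q|S\log n/n}+n^{1/7}S\log n/n\big\}.$$

The squared ratio of the second term to the first is at most $n^{-1/70}\log n$, which tends to zero. ∎

**Lemma 2.** *Let $V$ vanish on $(-\infty,0)$, with $|V|\le A$ on $\mathbb R$ and $\|V\|_s\le A$ on $[0,1]$. For $S\ge1$, put $B=\sup_{[-1,b_2]}|K_S*V|$.*

**(1):** $\sup_{[0,b_2]}|V|\le C(B+AS^{-s})$.

**(2):** *If $u$ is supported in $[-1,b_1]$ and $\|u\|_s\le1$ on $\mathbb R$, then $|\int Vu|\le C(B+AS^{-2s})$.*

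*Proof.* Let $P=\sum_{k<s}a_kx_+^k$ be the Taylor polynomial of $V$ at zero, cut off on the negative axis. The function $V_0=V-P$ has Hölder norm $O(A)$ on $(-\infty,1]$ and grows at most polynomially. The kernel $K$ decays rapidly and reproduces polynomials, so

$$|K_S*V_0-V_0|\le CAS^{-s}\quad\text{on }[-1,b_2].$$

Also, $K_S*P(x)=\sum_ka_kS^{-k}\Psi_k(Sx)$, where $\Psi_k=K*x_+^k$. Each difference $\Psi_k-x_+^k$ is bounded and tends to zero at infinity, so the $\Psi_k$ are linearly independent. They are analytic because $\Psi_k^{(k+1)}=k!K$, so they remain independent on $[-1,0]$.

Since $V_0=0$ on $[-1/S,0]$, we obtain $\max_k|a_k|S^{-k}\le C(B+AS^{-s})$. This bounds $K_S*P-P$ by the same quantity and proves (1).

For (2), write $\int Vu=\int(K_S*V)u+\int V(u-K_S*u)$. The first term is $O(B)$. For the second term over $[0,b_2]$, use (1) and $|u-K_S*u|\le CS^{-s}$. Over $(b_2,\infty)$, use $|V|\le A$, $u=0$ and $\int_{b_2}^\infty|K_S*u|\le CS^{-2s}$. ∎

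**Lemma 3.** *Suppose $\|f\|_s,\|g\|_s,\|r\|_s,\|\eta\|_{s-1}\le C$. On $[0,1]$, suppose that $f,\mathcal Nf\ge1/C$ and that $|g(x)-g(0)|,|r(x)-r(0)|\ge x/C$. If (B.9) holds for some function $\tilde g$ and $\rho$ is small enough, then (B.10) holds with some $c_1\in[1/2,2]$ and $\tau=O(\rho^{(s+1)/(s+2)})$ that do not depend on $h$.*

*Proof.* Put $M_j(x)=\int_0^xv^j\eta(v)dv$ and $\bar M_j(x)=\sup_{[0,x]}|M_j|$. Split the integral at a point $\sigma$ and integrate by parts beyond it. For $j=0,1$ this gives $\bar M_j\le C\sigma^{j+1}+2\bar M_2\sigma^{j-2}$. Minimizing over $\sigma$,

$$\bar M_0\le C\bar M_2^{1/3},\qquad\bar M_1\le C\bar M_2^{2/3}.\tag{C.1}$$

**Step 1: Show $\bar M_2(b_2)\le C\rho$.** Eliminating $\tilde g$ from (B.9) gives

$$\Phi:=\mathcal Nf\cdot\mathcal N(grf)-\mathcal N(gf)\cdot\mathcal N(rf)=O(\rho)\quad\text{on }[0,b_2].$$

The value $\Phi(x)$ does not change when constants are subtracted from $g$ and $r$. Subtracting $g(x)$ and $r(x)$ gives $\Phi=\mathcal Nf\cdot Q-A_gA_r$, where

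$$A_g(x)=\int_0^xg[x,v]f(x-v)\,dM_1(v),\qquad Q(x)=\int_0^xg[x,v]\,r[x,v]f(x-v)\,dM_2(v),$$

and $A_r$ is defined like $A_g$.

The integrands and their $v$-derivatives are bounded. At $v=x$, the integrand of $Q$ equals $\{g(x)-g(0)\}\{r(x)-r(0)\}f(0)/x^2$, which is bounded away from zero in absolute value. Integration by parts therefore gives $|A_g|,|A_r|\le C\bar M_1$ and

$$|M_2(x)|\le C\Big\{\rho+\bar M_1(x)^2+\int_0^x|M_2|\Big\}.$$

By Gronwall's inequality and (C.1), there is a constant $C_2$ such that

$$\bar M_2(x)\le C_2\{\rho+\bar M_2(x)^{4/3}\}\qquad(0\le x\le b_2).$$

Whenever $\bar M_2(x)\le(2C_2)^{-3}$, this implies $\bar M_2(x)\le2C_2\rho$. The function $\bar M_2$ is continuous and starts at zero. For small $\rho$ it therefore never reaches $(2C_2)^{-3}$, which proves the claim.

**Step 2: Define $c_1$ and $\tau$.** Put $c_1=1+M_0(b_0)$ and $\tau=M_1(b_0)/c_1$. By (C.1), $c_1\in[1/2,2]$.

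Choose a smooth function $\chi$ on $[0,\infty)$ that equals one near zero, vanishes beyond one, and has $\int v^j\chi(v)dv=0$ for all integers $1\le j\le s_1$. For $\sigma\le b_0$,

$$M_1(b_0)=\int_0^{b_0}\chi(v/\sigma)v\eta(v)dv+\int_0^{b_0}\frac{1-\chi(v/\sigma)}v\,dM_2(v)=O(\sigma^{s+1})+O(\rho/\sigma).$$

The first bound follows by Taylor expansion of $\eta$, and the second by integration by parts. Taking $\sigma=\rho^{1/(s+2)}$ gives the stated bound on $\tau$. In particular, $\tau^2=O(\rho)$.

**Step 3: Expand $\mathcal Nh$.** Write $h(x-v)=h(x)-vh'(x)+v^2H(x,v)$. Then $|H|\le\|h\|_s$, and

$$v^3\partial_vH=v\{h'(x)-h'(x-v)\}-2\{h(x-v)-h(x)+vh'(x)\}.$$

The right side vanishes when $h$ is quadratic. Hence $|\partial_vH|\le C\|h\|_sv^{\min(s_0,3)-3}$, which is integrable because $s_0>2$. Integration by parts and Step 1 give $\int_0^xH\,dM_2=O(\rho\|h\|_s)$, so

$$\mathcal Nh(x)=\{1+M_0(x)\}h(x)-M_1(x)h'(x)+O(\rho\|h\|_s).$$

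For $x\in\mathcal I$ and $j=0,1$, we have $M_j(x)-M_j(b_0)=\int_{b_0}^xv^{j-2}dM_2=O(\rho)$. Therefore

$$\mathcal Nh(x)=c_1\{h(x)-\tau h'(x)\}+O(\rho\|h\|_s)=c_1h(x-\tau)+O(\rho\|h\|_s),$$

which is (B.10). ∎

## References

[1] Ben-Moshe, D., D'Haultfœuille, X. and A. Lewbel (2017) Identification of additive and polynomial models of mismeasured regressors without instruments, *Journal of Econometrics*, 200, 207-222.

[2] Capitao-Miniconi, J., Gassiat, É. and L. Lehéricy (2025) Deconvolution of repeated measurements corrupted by unknown noise, *Electronic Journal of Statistics*, 19, 4141-4173.

[3] Davies, P. L. and A. Kovac (2001) Local extremes, runs, strings and multiresolution, *Annals of Statistics*, 29, 1-65.

[4] Dong, H., Otsu, T. and L. Taylor (2022) Nonparametric estimation of additive models with errors-in-variables, *Econometric Reviews*, 41, 1164-1204.

[5] Fan, J. and Y. K. Truong (1993) Nonparametric regression with errors in variables, *Annals of Statistics*, 21, 1900-1925.

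[6] Garnett, J. B. (1981) *Bounded Analytic Functions*, Academic Press.

[7] Gassiat, É., Le Corff, S. and L. Lehéricy (2022) Deconvolution with unknown noise distribution is possible for multivariate signals, *Annals of Statistics*, 50, 303-323.

[8] Han, K. and B. U. Park (2018) Smooth backfitting for errors-in-variables additive models, *Annals of Statistics*, 46, 2216-2250.

[9] Horowitz, J. L. and E. Mammen (2004) Nonparametric estimation of an additive model with a link function, *Annals of Statistics*, 32, 2412-2443.

[10] Lounici, K. and R. Nickl (2011) Global uniform risk bounds for wavelet deconvolution estimators, *Annals of Statistics*, 39, 201-231.

[11] Meister, A. (2007) Deconvolving compactly supported densities, *Mathematical Methods of Statistics*, 16, 63-76.

[12] Schennach, S. M. and Y. Hu (2013) Nonparametric identification and semiparametric estimation of classical measurement error models without side information, *Journal of the American Statistical Association*, 108, 177-186.

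[13] Stone, C. J. (1985) Additive regression and other nonparametric models, *Annals of Statistics*, 13, 689-705.

[14] Titchmarsh, E. C. (1926) The zeros of certain integral functions, *Proceedings of the London Mathematical Society*, 25, 283-302.

[15] Xu, G., Liu, H., Tong, L. and T. Kailath (1995) A least-squares approach to blind channel identification, *IEEE Transactions on Signal Processing*, 43, 2982-2993.
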